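# The Possibly Efficient Set of an Integer Program with Interval Objectives Is Computable for Two Objectives but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multiple objective integer linear programs with a fixed integer constraint matrix, in which the objective coefficients and the right-hand sides vary independently in closed bounded intervals with rational ends. The set of all possibly efficient solutions is given by one finite formula that is valid for all right-hand sides. We give an algorithm that computes this formula for two objectives, without any boundedness assumption, and for any number of objectives that are bounded above on the feasible sets. The corresponding formula for weak efficiency can always be computed. For three objectives without the boundedness assumption, no algorithm exists: possible efficiency of a fixed point of a fixed feasible set is undecidable, even when the input is a single objective coefficient.

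**Keywords:** interval multiple objective integer programming; the efficient basic set; the possibly efficient set; decidability

**MSC:** 90C29; 90C10; 03D35

## 1. Introduction

Multiple objective models often combine indivisible decisions with data that are known only within intervals. Before choosing a solution, a decision maker then wants to know which solutions are efficient for at least one value of the data. We use the following notation. Inequalities between vectors or matrices are componentwise, and $z\gneq0$ means $z\ge0$ and $z\ne0$. The $i$-th row of $C$ is $c_i$. We put $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_\infty=\mathbb N\cup\{\infty\}$, and $\langle G\rangle$ is the set of non-negative integer combinations of a set $G$.

The problem considered is

$$\text{“maximize” } Cx,\tag{1}$$
$$Ax\le b,\quad x\in\mathbb Z^n,\tag{2}$$
$$C\in IC,\quad b\in ib.\tag{3}$$

Here $A$ is an integer $m\times n$ matrix, $IC=\{C\mid \underline C\le C\le\overline C\}$ is a $k\times n$ interval matrix, $ib=\{b\mid\underline b\le b\le\overline b\}$, and all the bounds are rational. A solution $x$ of (2) is *efficient* for $(C,b)$ if no solution $y$ of (2) has $C(y-x)\gneq0$. It is *possibly efficient* if it is efficient for some $C\in IC$ and $b\in ib$. These solutions form the *possibly efficient set* $E_p(A,IC,ib)$.

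For continuous variables, interval objectives were studied by Bitran [4]. Tu [16], building on [14,15], writes the possibly efficient set as a finite union of polyhedra. The union is indexed by an *efficient basic set*, which depends only on $A$ and $IC$, so one computation serves all right-hand sides. For a single objective and inequality constraints, Rada et al. [11] test a given point in polynomial time. These methods rest on linear programming duality, which is not available for (1)–(3).

For integer variables and one objective, finitely many cost vectors represent all others, uniformly in $b$ (Graver [7], Sturmfels and Thomas [13]). For one exactly known matrix $C$ and bounded feasible sets, Blanco and Puerto [5] compute a test family valid for all $b$, and De Loera et al. [6] enumerate the efficient solutions in fixed dimension. Such methods cannot simply be applied scenario by scenario. With several objectives, finitely many matrices $C$ need not suffice (Example 2.1). Possible efficiency is a statement of the form "there are real numbers such that for all integers…", a form that also occurs in the study of relaxation complexity [1].

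We show that problem (1)–(3) always has a finite efficient basic set (Property 2.1), and we determine for which numbers of objectives it can be computed.

- It is computable if $k\le2$. It is also computable for every $k$ if the objectives are bounded above on the feasible sets, in particular if these sets are bounded (Theorem 2.8).
- Its analogue for weak efficiency is computable for every $k$, without boundedness (Theorem 2.9).
- For every $k\ge3$ it is not computable in general, and even membership in $E_p(A,IC,ib)$ is undecidable (Corollary 2.11).

In the classical undecidability theorem of Jeroslow [8] the constraints are quadratic. Here they are linear and exactly known, and every scenario is an ordinary integer linear problem.

## 2. Finding the Possibly Efficient Set of Problem (1)–(3)

### 2.1. A General Case

For $t\in\mathbb N_\infty^m$ let
$$D(t)=\{d\in\mathbb Z^n\mid Ad\le t\},\qquad M=D(0).$$
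There is a finite set $G$ with $M=\langle G\rangle$ (Gordan's lemma), and for each $s\in\mathbb N^m$ there is a finite set $F$ with $D(s)=F+M$; see [12, Chapter 16].

Call a matrix $C$ *safe* for $s\in\mathbb N^m$ if no $d\in D(s)$ has $Cd\gneq0$. Call $t\in\mathbb N_\infty^m$ *admissible* if for every $s\in\mathbb N^m$ with $s\le t$ some $C\in IC$ is safe for $s$. The matrix may depend on $s$. The *efficient basic set* $T(A,IC)$ is the set of maximal admissible vectors.

**Property 2.1.** *The set $T(A,IC)$ is finite, and for every $ib$*
$$E_p(A,IC,ib)=\bigcup_{t\in T(A,IC)}\{x\in\mathbb Z^n\mid \lfloor\underline b\rfloor-t\le Ax\le\overline b\}.\tag{4}$$

**Proof.** The supremum of a chain of admissible vectors is admissible. Hence the admissible vectors are exactly those below an element of $T(A,IC)$. This set is an antichain, so it is finite by Dickson's lemma, applied to each pattern of infinite coordinates.

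A solution $x$ of (2) is efficient for $(C,b)$ if and only if $C$ is safe for $\lfloor b\rfloor-Ax$. Safety is inherited by smaller vectors. An integer point $x$ is feasible for some $b\in ib$ if and only if $Ax\le\overline b$, and the least such $b$ is $\max(\underline b,Ax)$. Thus $x$ is possibly efficient if and only if $Ax\le\overline b$ and $\max(\lfloor\underline b\rfloor-Ax,0)$ is admissible. This gives (4). □

Dickson's lemma is used in the same way for a single matrix $C$ in [5]. The difficulty lies in computing $T(A,IC)$.

**Example 2.1.** Take the constraints
$$|x_1|\le N,\quad 0\le x_1-2x_2\le1,\quad x_3,x_4\ge0,\quad x_3+x_4\le1,$$
and the objectives
$$\varepsilon x_1+2x_3-x_4,\qquad -\delta x_1-x_3+2x_4,\qquad x_1-2x_2,\qquad \varepsilon,\delta\in[0,1].$$
The origin is efficient if $0<\varepsilon=\delta<1/N$, so it is possibly efficient for every $N$. But each fixed scenario fails for large $N$. If $\varepsilon=\delta=0$, then $(1,0,0,0)$ dominates the origin. If $\varepsilon\ge\delta$ and $\varepsilon>0$, take $x_1=\lceil1/\varepsilon\rceil$ and $x_4=1$. If $\delta>\varepsilon$, take $x_1=-\lceil1/\delta\rceil$ and $x_3=1$. So no finite set of scenarios yields (4), although all feasible sets are bounded.

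The following reduction is a form of an idea of Valk and Jantzen [17].

**Property 2.2.** *Given a procedure that decides admissibility, $T(A,IC)$ can be computed.*

**Proof.** Enumerate the finite antichains $T'\subseteq\mathbb N_\infty^m$. For each, choose $H\in\mathbb N$ larger than all its finite coordinates. Accept $T'$ if its elements are admissible and every $s\in\{0,\dots,H\}^m$ that is below no element of $T'$ is inadmissible. The set $T(A,IC)$ is accepted.

If $t$ is below no element of $T'$, neither is the componentwise minimum of $t$ and $H$. Hence, for an accepted $T'$, the admissible vectors are exactly those below its elements. Thus $T'=T(A,IC)$. □

A question is *semi-decidable* if some algorithm stops exactly on its positive instances. Countably many such algorithms can be run in an interleaved way. Semialgebraic sets below are defined over $\mathbb Q$. We use Tarski's theorem that quantifiers over $\mathbb R$ can be eliminated effectively [3]. Call a real vector *independent* if its coordinates are linearly independent over $\mathbb Q$.

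**Property 2.3.** *It is semi-decidable whether a semialgebraic set $\Sigma\subseteq\mathbb R^N$ contains an independent vector.*

**Proof.** Search for the following data, where $X=(X_1,\dots,X_e)$ and $e\ge0$:

- an irreducible $H\in\mathbb Q[X,Y]$ of degree $h\ge1$ in $Y$;
- a non-zero $P_0\in\mathbb Q[X]$;
- linearly independent $P_1,\dots,P_N\in\mathbb Q[X,Y]$ of degree less than $h$ in $Y$.

Accept if the set
$$\Omega=\{X\in\mathbb R^e\mid P_0(X)\ne0,\ \exists Y\in\mathbb R:\ H=0,\ (P_1,\dots,P_N)/P_0\in\Sigma\}$$
has an interior point. All these conditions are decidable.

If we accept, then $\Omega$ contains a point $X^*$ with algebraically independent coordinates. By Gauss's lemma, $H(X^*,\cdot)$ is irreducible over $\mathbb Q(X^*)$. So no non-zero rational polynomial of degree less than $h$ in $Y$ vanishes at $(X^*,Y^*)$ when $Y^*$ is a root. The corresponding point of $\Sigma$ is therefore independent.

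Conversely, let $\eta\in\Sigma$ be independent. By the primitive element theorem, $\mathbb Q(\eta)=\mathbb Q(X^*,Y^*)$ with a transcendence basis $X^*$. The minimal polynomial of $Y^*$ and the expressions of the $\eta_j$ in powers of $Y^*$ give data as above, with $X^*\in\Omega$. No non-zero rational polynomial vanishes at $X^*$, so $X^*$ is an interior point of the semialgebraic set $\Omega$. □

Khinchin's flatness theorem says that a convex body in $\mathbb R^q$ without integer points has width at most a constant $\omega(q)$ in some non-zero integer direction [2]. Consequently, on any convex set with interior points and without integer points, some non-zero integer linear form is bounded. To see this, exhaust the interior by nested convex bodies containing a fixed ball, and note that only finitely many directions can occur.

The next proof adapts the dimension reduction of Khachiyan and Porkolab [9] to unknown real coefficients.

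**Property 2.4.** *Let $\Phi(\theta,z)$ be a Boolean combination of inequalities $\ell(\theta,z)\ge0$, where each $\ell$ is a rational polynomial that is affine in $\theta$ and affine in $z$. It is semi-decidable whether there is $\theta\in\mathbb R^N$ such that $\Phi(\theta,z)$ holds for all $z\in\mathbb Z^q$.*

**Proof.** Every $\theta$ satisfies $(1,\theta)=B\eta$ for some rational matrix $B$ and some independent $\eta$. Enumerate the matrices $B$ and make this substitution. Each form becomes $\ell=\sum_h\eta_h\ell_h(z)$ with rational affine functions $\ell_h$. The real points $z$ violating $\Phi$ form a finite union of convex sets $Q(\eta)$, each defined by weak and strict inequalities in such forms.

Fix one such $Q$. For every rational affine subspace $V\subseteq\mathbb R^q$ we define semialgebraic sets of vectors $\eta$, called *certificates for $V$*, by three rules.

(a) The set $\{\eta\mid Q(\eta)\cap V=\emptyset\}$ is a certificate. If $V$ has no integer point, the whole space is a certificate.

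(b) Let $a\in\mathbb Z^q$ be non-constant on $V$, let $K\in\mathbb N$, and let $\Sigma_j$ be a certificate for $V\cap\{az=j\}$ for each integer $|j|\le K$. Then $\{\eta\in\bigcap_j\Sigma_j\mid |az|\le K\text{ on }Q(\eta)\cap V\}$ is a certificate.

(c) Let $\ell$ be a defining form of $Q$ such that $V'=\{z\in V\mid\ell_h(z)=0\text{ for all }h\}$ differs from $V$, and let $\Sigma'$ be a certificate for $V'$. Then $\{\eta\in\Sigma'\mid\ell=0\text{ on }Q(\eta)\cap V\}$ is a certificate.

The certificates can be enumerated. We claim that an independent $\eta$ lies in a certificate for $V$ if and only if $Q(\eta)\cap V$ has no integer point.

The "only if" part follows by induction. In (c) we use that a rational zero of $\ell$ is a zero of every $\ell_h$.

For the "if" part, use induction on $\dim V$ and suppose that (a) does not apply. Then $\dim V\ge1$. If $Q(\eta)\cap V$ has an interior point relative to $V$, flatness allows us to apply (b). Otherwise some defining form is non-constant on $V$ and vanishes on $Q(\eta)\cap V$. Indeed, if each non-constant form were non-zero at some point of this set, the average of these points would be a relative interior point. So (c) applies, and the claim follows.

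It remains to enumerate one certificate for $\mathbb R^q$ for each $Q$, intersect these with the condition that the first coordinate of $B\eta$ is $1$, and apply Property 2.3. □

Example 2.1 suggests using scenarios that depend on a small parameter $\tau>0$. We consider finite sums $x=\sum_\gamma a_\gamma\tau^\gamma$ with real coefficients and real exponents. The sign of $x$ is its sign for small $\tau$. Its *order*, $\operatorname{ord}x$, is the least exponent with a non-zero coefficient, and $\operatorname{ord}0=\infty$.

A *witness* for $t\in\mathbb N_\infty^m$ is a pair $(\lambda,C)$ whose entries are such sums with integer exponents, and which satisfies the following conditions.

**(W0)** $\lambda_i>0$ and $\lambda_i\underline c_i\le c_i\le\lambda_i\overline c_i$ for $i=1,\dots,k$.

**(W1)** No $d\in D(t)$ has $Cd\gneq0$.

When $k=2$ we require two more conditions.

**(W2)** $(c_1+c_2)r\le0$ for all $r\in M$.

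**(W3)** Let $d\in D(t)$, $r\in M$ and $\{i,j\}=\{1,2\}$. Suppose that
$$p=c_ir,\qquad w=-c_jr,\qquad u=c_jd,\qquad v=-c_id$$
are all positive and that $\operatorname{ord}w>\operatorname{ord}u$. Then
$$\operatorname{ord}p-\operatorname{ord}v\ \ge\ \operatorname{ord}w-\operatorname{ord}u.\tag{5}$$

If a real pair $(\lambda,C)$ satisfies (W0), then dividing each $c_i$ by $\lambda_i$ gives a matrix of $IC$. This scaling does not affect safety.

Let $\Lambda(t)$ be the following countable system of semialgebraic conditions on $(\lambda,C)$. It consists of (W0) and (W1) and, when $k=2$, also of (W2) and

**(W3′)** in the notation of (W3), if $p,w,u,v$ are positive and $u\ge w$, then $pu\le2vw$.

**Property 2.5.** *(i) If $t$ is admissible, every finite part of $\Lambda(t)$ has a real solution. (ii) If every finite part of $\Lambda(t)$ has a real solution, then $t$ has a witness.*

**Proof.** (i) A finite part involves only vectors $d\in D(s)$ for some finite $s\le t$. Take $C\in IC$ safe for $s$. For $k\ne2$ this suffices, with all $\lambda_i=1$.

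Let $k=2$. In (W3′) put $N=\lfloor u/w\rfloor\ge u/(2w)$. Then $d+Nr\in D(s)$ and $c_j(d+Nr)\ge0$. Safety gives $Np\le v$, so $pu\le2vw$.

Next, the cone generated by the vectors $Cg$, $g\in G$, contains no $z\gneq0$. Such a $z$ cannot be a multiple of one generator, by safety. By Carathéodory's theorem it would be a positive combination of two linearly independent generators. Some nearby rational combination would then be strictly positive, again contradicting safety. By the theorem of the alternative, there are $\lambda_1,\lambda_2>0$ with $(\lambda_1c_1+\lambda_2c_2)g\le0$ for all $g\in G$. Multiplying the rows by these numbers gives (W0) and (W2), and preserves the other conditions.

(ii) By the compactness theorem of first-order logic, $\Lambda(t)$ has a solution $X=(\lambda,C)$ in an ordered field containing $\mathbb R$. Let $\operatorname{val}$ be its natural valuation, so that $\operatorname{val}x\ge0$ means that $|x|$ is bounded by a real number. We can write
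$$X=\varepsilon_1X_1+\dots+\varepsilon_hX_h$$
with real vectors $X_l$, positive $\varepsilon_l$, and $\operatorname{val}\varepsilon_1<\dots<\operatorname{val}\varepsilon_h$. To obtain this, let $\varepsilon_1$ be the largest absolute value of a coordinate, let $X_1$ be the real vector infinitely close to $X/\varepsilon_1$, and repeat with $X-\varepsilon_1X_1$. Each step makes one more coordinate zero.

Choose integers $\gamma_1<\dots<\gamma_h$ such that $\gamma_a+\gamma_b\ge\gamma_c+\gamma_e$ whenever $\operatorname{val}(\varepsilon_a\varepsilon_b)\ge\operatorname{val}(\varepsilon_c\varepsilon_e)$. This finite homogeneous linear system has a solution in an ordered abelian group, so it has an integer solution by Motzkin's transposition theorem [12].

Replace each $\varepsilon_l$ by $\tau^{\gamma_l}$. The sign of a real linear form in $X$ is determined by the first $X_l$ on which it does not vanish. So its sign is unchanged, and its valuation $\operatorname{val}\varepsilon_l$ becomes the order $\gamma_l$. This preserves (W0)–(W2). Under the hypothesis of (W3), the original values satisfied $u\ge w$. Hence (W3′) gave $\operatorname{val}(pu)\ge\operatorname{val}(vw)$, which becomes (5). □

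### 2.2. Two Special Cases

We now show in two cases that a witness implies admissibility. We say that *the objectives are bounded above* if $Cr\le0$ for all $C\in IC$ and $r\in M$. Equivalently, in every scenario each objective is bounded above on every non-empty feasible set.

**Property 2.6.** *If the objectives are bounded above and $t$ has a witness, then $t$ is admissible.*

**Proof.** Let $s\le t$ be finite and write $D(s)=F+M$. For small $\tau$, the real pair $(\lambda(\tau),C(\tau))$ satisfies (W0), and no $f\in F$ has $C(\tau)f\gneq0$. Since $C(\tau)(f+r)\le C(\tau)f$ for $r\in M$, this matrix is safe for $s$. □

Without boundedness, a direction that trades one objective for another can be repeated arbitrarily often. So we cannot simply substitute a small $\tau$. For two objectives, we first change the exponents so that such repetitions become strictly unprofitable.

**Property 2.7.** *If $k=2$ and $t$ has a witness, then $t$ is admissible.*

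**Proof.** Fix a finite $s\le t$ and put $D=D(s)=F+M$. Multiply the witness by a power of $\tau$ so that $\max_i\operatorname{ord}\lambda_i=0$. By (W0),
$$\text{in one of the two rows of }C\text{, all entries have order at least }0.\tag{6}$$

Call $r\in M$ an *exchange into row $i$* if its yield $p=c_ir$ is positive. By (W2), its cost $w=-c_jr$ in the other row is at least $p$. Hence $\operatorname{ord}p\ge\operatorname{ord}w$. Call the exchange *lossy* if this inequality is strict. Otherwise the common order is non-negative by (6). The exchange is then called *small* if this order is positive, and *principal* if it is zero.

Let $[x]$ be obtained from $x$ by deleting all positive powers of $\tau$. This map is linear. We have $[x]=0$ if $\operatorname{ord}x>0$, and otherwise $[x]$ has the sign and the order of $x$.

*Step 1. We may assume that all small exchanges go into the same row.*

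Suppose that there are small exchanges into both rows. The pair $([\lambda],[C])$ satisfies (W0), (W2), (W3) and (6), and has no small exchanges. It remains to check (W1) for it.

If $[C]d\gneq0$, then (W1) for $C$ implies that, for some $\{i,j\}=\{1,2\}$, the values $u=c_jd$ and $v=-c_id$ are positive and satisfy $\operatorname{ord}u\le0<\operatorname{ord}v$. Apply (W3) to $d$ and a small exchange into row $i$. It gives $\operatorname{ord}v\le\operatorname{ord}u$, a contradiction. So we may replace the witness by $([\lambda],[C])$.

*Step 2. Splitting $D$.*

Put $h(d)=\lim_{\tau\to0}(c_1+c_2)d\in[-\infty,\infty]$. Then $h\le0$ on $M$. Let $G_0=\{g\in G\mid h(g)=0\}$ and $M_0=\langle G_0\rangle$. By (6), for $r\in M_0$ the vector $Cr$ has a finite limit $(\alpha(r),-\alpha(r))$.

Suppose first that $\alpha(M_0)$ is dense in $\mathbb R$. If some $d\in D$ had $h(d)>0$, we could choose $r\in M_0$ with
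$$-\lim c_1d<\alpha(r)<\lim c_2d.$$
Both components of $C(d+r)$ would be positive, contrary to (W1). Hence $[c_1+c_2]d\le0$ for all $d\in F\cup G$. For small $\tau$, these finitely many inequalities and (W0) hold for the real pair $([\lambda](\tau),[C](\tau))$. The sum of its two objectives is then non-positive on $D$, so it is safe for $s$, and we are done.

Assume now that $\alpha(M_0)$ is not dense. The non-negative integer combinations of a positive and a negative number with irrational ratio are dense. So either the numbers $\alpha(g)$, $g\in G_0$, do not take both signs, or they are all rational multiples of one number. In both cases the sets
$$M_0^\pm=\{r\in M_0\mid\pm\alpha(r)\ge0\}$$
are finitely generated, in the second case by Gordan's lemma. Let $G^\pm$ consist of $G\setminus G_0$ and finitely many generators of $M_0^\pm$. Then
$$D=(F+\langle G^+\rangle)\cup(F+\langle G^-\rangle).\tag{7}$$

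*Step 3. Changing the exponents.*

Let all small exchanges go into row $i_0$, and let $\kappa>0$ be small. In $\lambda_{i_0}$ and $c_{i_0}$ replace each exponent $\gamma$ by $(1+\kappa)(2^\gamma-1)$. In the other row and its multiplier replace it by $2^\gamma-1$. Denote the result by $(\tilde\lambda,\tilde C)$.

Signs and limits of linear forms within one row are unchanged. So (W0) and (W1) still hold, the exchanges are the same, and principal exchanges remain principal. Only finitely many exponents occur, so lossy exchanges remain lossy for small $\kappa$. Small exchanges become lossy.

We claim that (W3) holds for $\tilde C$ with strict inequality in (5). Its hypothesis is unchanged, because $u$ and $w$ belong to the same row. Let $\gamma_p,\gamma_v,\gamma_w,\gamma_u$ be the old orders and put $\Delta=\gamma_w-\gamma_u>0$. Then
$$2^{\gamma_p}-2^{\gamma_v}\ \ge\ 2^{\gamma_p}(1-2^{-\Delta})\ \ge\ 2^{\gamma_w}(1-2^{-\Delta})=2^{\gamma_w}-2^{\gamma_u}>0.$$
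If $r$ was lossy, the second inequality is strict, and this survives for small $\kappa$. If $r$ was small, only the left side is multiplied by $1+\kappa$, which gives strictness. If $r$ was principal, then $\gamma_v\le\gamma_u<0$, which is impossible by (6). This proves the claim.

*Step 4. The matrix $\tilde C(\tau)$ is safe for $s$ when $\tau$ is small.*

By (7) and symmetry, it suffices to treat $F+\langle G^+\rangle$. Write $p_g$ and $w_g$ for the yield and cost of an exchange $g$ under $\tilde C$.

Let $\pi=(1-\delta,1)$ with a small $\delta\in(0,1/2)$. A principal $g\in G^+$ has either $h(g)<0$, or $h(g)=0$ and $\alpha(g)>0$. In both cases $\lim\pi\tilde Cg<0$. For a lossy $g$ we have $\pi\tilde Cg\le p_g-w_g/2$ and $p_g/w_g\to0$. So there is a real $\beta>0$ such that, for all small $\tau$,
$$\pi\tilde Cg\le-\beta w_g\quad\text{for every exchange }g\in G^+.\tag{8}$$

Suppose that along a sequence $\tau\to0$ there are points $y=f+\sum_gN_gg\in F+\langle G^+\rangle$ with $\tilde C(\tau)y\gneq0$. Generators that are not exchanges have $\tilde Cg\le0$, so we may delete them. Pass to a subsequence on which $f$ is fixed and each $N_g$ is constant or tends to infinity. Then
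$$y=d+\sum_{g\in G'}N_gg,$$
where $d\in D$ is fixed and $N_g\to\infty$ for $g\in G'$. By (W1), $G'\ne\emptyset$.

Put $W=\sum_{g\in G'}N_gw_g$. By (8), $\pi\tilde Cd\ge\beta W$. So on a subsequence some row $j$ has $u=\tilde c_jd\ge\beta W/2>0$. By (W1), the other row $i$ has $v=-\tilde c_id>0$. Since $\tilde c_iy\ge0$, on a further subsequence one fixed exchange $g\in G'$ into row $i$ satisfies
$$N_gp_g\ge v/|G'|,\qquad N_gw_g\le W\le2u/\beta.$$
As $N_g\to\infty$, we get $\operatorname{ord}w_g>\operatorname{ord}u$. We also get $vw_g\le(2|G'|/\beta)\,p_gu$, and therefore
$$\operatorname{ord}p_g-\operatorname{ord}v\le\operatorname{ord}w_g-\operatorname{ord}u.$$
This contradicts the strict form of (5). □

**Theorem 2.8.** *There is an algorithm that computes $T(A,IC)$ whenever $k\le2$ or the objectives are bounded above. By (4), it finds the possibly efficient set of problem (1)–(3) for all $ib$ at once.*

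**Proof.** If $k=1$, append a zero objective. By Properties 2.5–2.7, the following are equivalent:

- $t$ is admissible;
- every finite part of $\Lambda(t)$ has a real solution;
- $t$ has a witness.

Failure of the second statement is semi-decidable by Tarski's theorem.

The third statement is also semi-decidable. For $K=1,2,\dots$, look for a witness with exponents in $[-K,K]$. Let $\theta$ be the list of its coefficients and let $z=(d,r)$. The signs and orders in (W0)–(W3) are determined by the signs of finitely many forms that are affine in $\theta$ and in $z$. Hence Property 2.4 applies.

Run both searches together. Exactly one stops, so admissibility is decidable. Now apply Property 2.2. □

A solution $x$ of (2) is *weakly efficient* if no solution $y$ makes every component of $C(y-x)$ positive. Define possible weak efficiency, safety, admissibility and the set $T_w(A,IC)$ with this relation in place of $\gneq$.

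**Theorem 2.9.** *For all $A$, $IC$ and $k$, the set $T_w(A,IC)$ is finite and computable. With it, the right side of (4) is the set of all possibly weakly efficient solutions.*

**Proof.** Properties 2.1 and 2.2 hold with the same proofs. For each $d$, the set $\{C\in IC\mid\min_ic_id\le0\}$ is compact. A vector $t$ is admissible if and only if every finite family of these sets, with $d\in D(t)$, has a common point. So inadmissibility is semi-decidable. By compactness, $t$ is admissible if and only if all these sets have a common point. This is semi-decidable by Property 2.4. □

### 2.3. The Case of Three Objectives

Call $U\subseteq(0,1)$ *effectively open* if it is the union of the intervals $(a_1/a_3,a_2/a_3)$ over a recursively enumerable set $S$ of triples of positive integers.

**Theorem 2.10.** *Let $U\subseteq(0,1)$ be effectively open. There are an integer matrix $A$, an integer vector $b\ge0$, and interval matrices $IC(\theta)$ with three rows, which differ only in one entry $[\theta,\theta]$, such that for all $\theta\in(0,1)$*
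$$0\in E_p(A,IC(\theta),\{b\})\iff\theta\in U.$$

**Proof.** *Step 1. A bilinear description of $U$.*

By the Davis–Putnam–Robinson–Matiyasevich theorem [10], there is an integer polynomial $P$ such that a triple $(a_1,a_2,a_3)\in\mathbb N^3$ lies in $S$ if and only if $P(a_1,\dots,a_l)=0$ for some $a_4,\dots,a_l\in\mathbb N$. Add two unknowns $p=a_{l+1}$ and $q=a_{l+2}$, and put
$$Q_1=1-P^2,\qquad Q_2=a_3p-a_1(q+1),\qquad Q_3=a_2q-a_3(p+1).$$

Take real unknowns $g$ and $e$. For each non-constant monomial $\mu$ of degree at most $\max_i\deg Q_i$, take two more real unknowns $e_\mu^-,e_\mu^+$, and fix a factorization $\mu=a_i\mu'$. For the constant monomial put $e_1^-=e_1^+=e$. Let $Q[\mu]$ be the coefficient of $\mu$ in $Q$. Consider the system
$$\begin{gathered}
g>0,\quad e>0,\quad pg<\theta<(p+1)g,\quad qg<1<(q+1)g,\\
e_\mu^-<a_ie_{\mu'}^-,\qquad e_\mu^+>a_ie_{\mu'}^+,\\
\sum_{Q[\mu]>0}Q[\mu]e_\mu^-+\sum_{Q[\mu]<0}Q[\mu]e_\mu^+>0\qquad(Q=Q_1,Q_2,Q_3),
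\end{gathered}\tag{9}$$
with $a\in\mathbb N^{l+2}$.

For a solution, induction gives $e_\mu^-\le e\mu(a)\le e_\mu^+$. Hence $Q_1,Q_2,Q_3$ are positive at $a$. It follows that $P(a)=0$ and
$$\frac{a_1}{a_3}<\frac p{q+1}<\theta<\frac{p+1}q<\frac{a_2}{a_3}.$$
So $\theta\in U$.

Conversely, let $\theta\in U$ and choose a corresponding zero $(a_1,\dots,a_l)$ of $P$. Take a small $g\in(0,1)$ for which $\theta/g$ and $1/g$ are not integers, and let $p$ and $q$ be their integer parts. Then $Q_1,Q_2,Q_3$ are positive and all $a_ig\le1$. Take a small $e>0$, and put $e_\mu^\pm=e\mu(a)\pm\delta(1+\max_ia_i)^{\deg\mu}$ for non-constant $\mu$, with a sufficiently small $\delta>0$. This solves (9), and $e$ and all $e_\mu^\pm$ have absolute value at most $g/3$.

Change the real unknowns to $g$, $g+e$ and $g+e_\mu^\pm$, and call them $\xi_1,\dots,\xi_h$. In the solution just constructed, all $\xi_j\in[2g/3,4g/3]$. Each inequality of (9) now says that an integer linear form in $1$, $\theta$, the $\xi_j$ and the products $a_i\xi_j$ is positive. In each form, replace $a_i\xi_j$ by a new unknown $\underline u_{ij}$ if its coefficient is positive, and by $\overline u_{ij}$ if it is negative. Let $\mathcal L$ be the resulting set of linear forms.

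*Step 2. The problem.*

The three objectives have the following coefficients.

| Objective | Exact coefficients | Interval coefficients |
|---|---|---|
| 1 | $1,\ \theta$ | $\xi_j,\ \underline u_{ij},\ \overline u_{ij}\in[-3,3]$ |
| 2 | none | $g_2,\ y_i\in[0,1]$ |
| 3 | $1$ | $g_3,\ z_i\in[0,1]$ |

Put $\alpha_j=8^j$, $\beta_j=8^{h+1-j}$ and $K=8^{h+1}$. Define *rays* and *tests* as follows.

| Rays | Tests |
|---|---|
| $\rho_0=(0,\,-Kg_2,\,g_3)$ | $f_i=(0,\,Ky_i,\,-z_i)$ |
| $\rho_j^+=(\xi_j,\,-\alpha_jg_2,\,-\beta_jg_3)$ | $f_{ij}^+=(-\overline u_{ij},\,\alpha_jy_i,\,\beta_jz_i)$ |
| $\rho_j^-=(-\alpha_j\xi_j,\,g_2,\,-\beta_jg_3)$ | $f_{ij}^-=(\alpha_j\underline u_{ij},\,g_2-y_i,\,\beta_jz_i)$ |

In addition there are the *sign tests* $(0,-g_2,1)$ and $(-\ell,0,1)$ for $\ell\in\mathcal L$.

Each component of a ray or test is an integer linear form in the coefficients of the corresponding objective. Introduce a non-negative integer multiplier for each ray and each test, and require that the multipliers of the tests have sum at most $1$. For each coefficient in the first table introduce one more integer variable. A linear equation sets it equal to the total multiplicity of that coefficient in the combination of rays and tests. Each objective is the sum of its coefficients times their variables.

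This defines $A$, $b$ and $IC(\theta)$, and each interval occurs in exactly one entry. The origin is feasible. The objective vectors of the feasible points are exactly the vectors $f+\rho$, where $f$ is zero or a test and $\rho$ is a non-negative integer combination of rays.

*Step 3. If the origin is efficient in some scenario, then $\theta\in U$.*

The sign tests give $g_2>0$ and $\ell>0$ for all $\ell\in\mathcal L$. Put $a_i=\lfloor y_i/g_2\rfloor\in\mathbb N$. None of the following vectors is $\gneq0$:
$$\begin{aligned}
f_i+a_i\rho_0&=\big(0,\ K(y_i-a_ig_2),\ a_ig_3-z_i\big),\\
f_{ij}^++a_i\rho_j^+&=\big(a_i\xi_j-\overline u_{ij},\ \alpha_j(y_i-a_ig_2),\ \beta_j(z_i-a_ig_3)\big),\\
f_{ij}^-+a_i\rho_j^-&=\big(\alpha_j(\underline u_{ij}-a_i\xi_j),\ (a_i+1)g_2-y_i,\ \beta_j(z_i-a_ig_3)\big).
\end{aligned}$$
The first gives $z_i\ge a_ig_3$. The other two then give $\underline u_{ij}\le a_i\xi_j\le\overline u_{ij}$. Hence the inequalities $\ell>0$ imply (9), and $\theta\in U$.

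*Step 4. If $\theta\in U$, then the origin is efficient in some scenario.*

Take the solution from Step 1. Choose $\underline u_{ij}<a_i\xi_j<\overline u_{ij}$ in $[-3,3]$, so close to $a_i\xi_j$ that all $\ell\in\mathcal L$ are positive. Put $g_2=g_3=g/2$ and $y_i=z_i=(a_i+\frac12)g/2$. All coefficients lie in their intervals.

Divide the three objectives by $g$, $g_2$ and $g_3$. We may then calculate with
$$g_2=g_3=1,\qquad y_i=z_i=a_i+\tfrac12,\qquad \xi_j\in[\tfrac23,\tfrac43].$$
Suppose that $f+\rho\gneq0$. The sum of the first two components is negative on every ray and on every sign test. So $f$ is neither zero nor a sign test. Three cases remain.

Let $f=f_i$. The third component forces $\rho$ to contain at least $a_i+1$ copies of $\rho_0$. Then the sum of the first two components is at most $-K/2$, a contradiction.

Let $f=f_{ij}^+$. Apply the positive weights $(2/\xi_j,\,1/\alpha_j,\,1/\beta_j)$. The weighted sum is less than $1$ on $f$ and zero on $\rho_j^+$. It is at most $4-8$ on $\rho_{j'}^+$ for $j'\ne j$, and at most $1-8$ on $\rho_0$ and on every $\rho_{j'}^-$. Hence $\rho=N\rho_j^+$ for some $N\in\mathbb N$. The first component gives $N>a_i$ and the second gives $N\le a_i+\frac12$, a contradiction.

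Let $f=f_{ij}^-$. Apply the weights $(1/(\alpha_j\xi_j),\,2,\,1/\beta_j)$. The weighted sum is less than $\frac32$ on $f$ and zero on $\rho_j^-$. It is at most $2-4$ on $\rho_{j'}^-$ for $j'\ne j$, and at most $1-16$ on $\rho_0$ and on every $\rho_{j'}^+$. Hence $\rho=N\rho_j^-$. The first component gives $N<a_i$ and the second gives $N\ge a_i-\frac12$, again a contradiction. □

**Corollary 2.11.** *For every $k\ge3$, deciding possible efficiency of a given point for problem (1)–(3) is equivalent to the halting problem. This remains true when the feasible set, the point and all entries of $IC$ but one are fixed. In particular, no algorithm computes $T(A,IC)$ for all problems with $k$ objectives.*

**Proof.** Possible efficiency is semi-decidable by Property 2.4. Conversely, let $H\subseteq\mathbb N$ be the halting set, and apply Theorem 2.10 to
$$U=\bigcup_{j\in H}\Big(\frac1{j+2},\frac1{j+1}\Big).$$
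Then $2/(2j+3)\in U$ if and only if $j\in H$. For $k>3$, append zero objectives. Finally, knowing $T(A,IC)$ would decide membership by (4). □

**Remark 2.1.** The corollary also holds for non-negative variables. For each interval coefficient $c$, add a coefficient $c'\in[-3,3]$ to the same objective, and write $c'$ for $-c$ in the rays. Add a test with $-c-c'$ in that component and zeros elsewhere. Efficiency forces $c'\ge-c$, so Step 3 remains valid. In Step 4 take $c'=-c$. All variables are now bounded below on the feasible set, and a translation makes them non-negative.

## 3. Conclusions

For integer variables and a fixed constraint matrix, the possibly efficient set always has a finite formula common to all right-hand sides. Without further assumptions, it can be computed for all problems with $k$ objectives exactly when $k\le2$. It can be computed for every $k$ if the objectives are bounded above, or if weak efficiency is used. Once the formula is known, optimizing a linear preference function over the possibly efficient set takes one integer linear program for each element of $T(A,IC)$.

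Tu [16] also proposes a notion of efficiency relative to the union of all feasible sets. For problem (1)–(3) this union is the feasible set for $\overline b$. That notion is therefore the case $ib=\{\overline b\}$, and the same results apply to it.

We have proved that the algorithms terminate, but we have given no bound on their running time. Finding such a bound, and extending the positive results to mixed-integer variables, are the natural next questions.

## References

1. G. Averkov and M. Schymura, Complexity of linear relaxations in integer programming. **2020**, arXiv:2003.07817.
2. A. Barvinok, *A Course in Convexity*. American Mathematical Society, Providence, **2002**.
3. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, Berlin, **2006**.
4. G.R. Bitran, Linear multiple objective problems with interval coefficients. *Management Science* **1980**, 26, 694–706.
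5. V. Blanco and J. Puerto, Partial Gröbner bases for multiobjective integer linear optimization. *SIAM J. Discrete Math.* **2009**, 23, 571–595.
6. J.A. De Loera, R. Hemmecke and M. Köppe, Pareto optima of multicriteria integer linear programs. *INFORMS J. Comput.* **2009**, 21, 39–48.
7. J.E. Graver, On the foundations of linear and integer linear programming I. *Math. Program.* **1975**, 9, 207–226.
8. R.G. Jeroslow, There cannot be any algorithm for integer programming with quadratic constraints. *Oper. Res.* **1973**, 21, 221–224.
9. L. Khachiyan and L. Porkolab, Integer optimization on convex semialgebraic sets. *Discrete Comput. Geom.* **2000**, 23, 207–224.
10. Yu.V. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, Cambridge, **1993**.
11. M. Rada, M. Hladík and E. Garajová, Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomial cases. **2017**, arXiv:1712.00350.
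12. A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, Chichester, **1986**.
13. B. Sturmfels and R.R. Thomas, Variation of cost functions in integer programming. *Math. Program.* **1997**, 77, 357–387.
14. T.V. Tu, Optimization over the efficient set of a parametric multiple objective linear programming problem. *European J. Oper. Res.* **2000**, 122, 570–583.
15. T.V. Tu, A common formula to compute the efficient sets of a class of multiple objective linear programming problems. *Optimization* **2015**, 64, 2065–2092.
16. T.V. Tu, Finding all possibly efficient solutions of an interval multiple objective linear programming problem. *Preprints* **2025**, doi:10.20944/preprints202403.1314.v3.
17. R. Valk and M. Jantzen, The residue of vector sets with applications to decidability problems in Petri nets. *Acta Inform.* **1985**, 21, 643–674.
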